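# The Optimal Adaptive Error Exponent in the Query/Hit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the optimal error exponent for hypothesis testing in the Query/Hit (Q/H) model, where a learner sees a data stream only through the waiting times of patterns that he chooses. The exponent was previously known for predetermined queries and for Markov sources whose order is at most the query length $m$. Both restrictions are removed. The exact exponent over all adaptive strategies is derived at every Type I error level. The source class includes positive Markov chains of any order, positive hidden Markov sources, and $\beta$-mixing null hypotheses with no condition on the mixing rate. For Markov order at most $m$, the formula reduces to an optimization over three query cycles. The gain from adaptivity is unbounded: for a fixed symmetric pair of Bernoulli sources, the optimal exponent exceeds the best static one by a factor of order $m$. The greedy rule previously proposed for adaptive querying can also lose an unbounded factor.

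## I. Introduction

A server that monitors a private or bandwidth-limited stream often receives only the times at which selected events occur. Shariatnasab, Rini, Shirani and Iyengar [1] formalized this situation as the Q/H model. Bob names a pattern of length $m$, and Alice, who holds the stream, reports when it next appears. From these reports, Bob must decide which of two sources is active.

The problem posed in [1] is to maximize the Type II error exponent per unit of expected time over all querying strategies. The main theorem there treats static strategies and Markov sources of order at most $m$, and shows that the best static strategy repeats one cycle of queries. For adaptive querying and longer memory, [1] proposes a heuristic, the Dynamic Scout-Sentinel Algorithm (DSSA).

The general problem has two difficulties. Adaptive queries have different laws under the two hypotheses, so no single efficiency ratio describes them. Also, when the memory exceeds $m$, a hit no longer reveals the state of the source, and the inter-arrival times are dependent. We address both.

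*a) Relevant Works.* The closest result is [1, Theorem 1]. Active hypothesis testing goes back to Chernoff [2]. For two memoryless channels and a fixed sample size, adaptivity does not improve the Stein exponent [3]. Ratios of information to cost govern sequential tests with action costs, both for observed Markov states [4] and for random costs independent of the hypothesis [5]. In the Q/H model the cost is the observation itself, and the state may be hidden.

Several of our ingredients are borrowed. A pilot phase followed by a single switch appears in [6]. Spending a nonvanishing error budget to reduce expected delay is familiar from variable-length coding [7]. Lemma 2 is related to the existence of long-run values for partially observed Markov decision processes with finitely many states [8], [9], but it needs no finite state space. Its proof uses the leader argument of Riesz [10]. Assumption (A3) is a lower decoupling condition of the kind studied in [11].

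*b) Contributions.* Theorem 1 gives the optimal adaptive exponent, with a matching converse, for sources that may have infinite memory. Corollary 1 evaluates it in closed form in the setting of [1, Theorem 1]. Corollary 2 gives an $O(1/n)$ approximation for hidden Markov sources. Theorem 2 finds the exact order of the adaptivity gain for symmetric Bernoulli sources. Proposition 1 shows that the DSSA query rule can be far worse than even static querying.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $z_s^t=(z_s,\dots,z_t)$. For words $u,v$, the length of $v$ is $|v|$, and $P(v|u)$ is the probability that $v$ immediately follows $u$. The symbol $x$ repeated $k$ times is $x^k$.

## II. Problem Formulation

### A. The Q/H Hypothesis Testing Setup

Let $P_1,P_2$ be stationary laws of a process $(Z_t)_{t\in\mathbb Z}$ on a finite alphabet $\mathcal Z$ with $|\mathcal Z|\ge2$. The stream has law $P_\Omega$, where $\Omega=1$ with probability $\pi_0\in(0,1)$. Put $\mathcal Q=\mathcal Z^m$ and $X_t=Z_t^{t+m-1}$.

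A *query strategy* $f$ selects each $Q_i\in\mathcal Q$ as a function of $T_1,\dots,T_{i-1}$. Alice answers
$$T_i=\min\{t>T_{i-1}:X_t=Q_i\},\qquad T_0=0.$$
We write $\Delta T_i=T_i-T_{i-1}$. The *transcript* is $Y^n=(Q_i,T_i)_{i\le n}$. We identify a transcript with the event that its queries receive its responses, so its probability does not depend on $f$. Define
$$L_n=\log\frac{P_1(Y^n)}{P_2(Y^n)},\qquad D_n(f)=\mathbb E_1(L_n).$$

### B. The Error Exponent

A strategy $\mathbf B$ consists of a query strategy and decisions $\widehat\Omega_n=\widehat\Omega_n(Y^n)$. Let $\alpha_n=P_1(\widehat\Omega_n=2)$ and $\beta_n=P_2(\widehat\Omega_n=1)$. Following [1], set
$$e(\mathbf B)=\limsup_{n\to\infty}\frac{-\log\beta_n}{\mathbb E(T_n)},\qquad e^*(\epsilon)=\sup_{\mathbf B:\ \limsup\alpha_n\le\epsilon}e(\mathbf B),\tag{1}$$
where $\mathbb E=\pi_0\mathbb E_1+(1-\pi_0)\mathbb E_2$. In [1] the $n$-th decision ignores the $n$-th response. Our proofs cover either convention.

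### C. Source Assumptions and Examples

**(A1)** Both sources are ergodic, and $P_1$ is not supported on a single periodic orbit. Under each source, the joint law of $(Z_{\le0},Z_{\ge1})$ is absolutely continuous with respect to the product of its marginals.

**(A2)** Under each source, every pattern has a finite expected first hit time.

**(A3)** Every transcript possible under $P_1$ is possible under $P_2$. There is a finite nonnegative function $\psi(k)=o(k)$ such that
$$P_2(v|uq)\ge\exp(-\psi(|v|))\,P_2(v|q)$$
for all $q\in\mathcal Q$ and all words $u,v$ with $P_2(uq)>0$.

Appendix B verifies these assumptions in the following cases.

1. Both sources are irreducible Markov of order at most $m$, $P_1$ is not a deterministic periodic sequence, and all inter-arrival means and divergences are finite. This is the setting of [1, Theorem 1], apart from degenerate cases.
2. Each source is either Markov of any order with positive transitions, or hidden Markov with a finite irreducible aperiodic hidden chain and positive emissions.
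3. $P_2$ is as in case 2, and $P_1$ is any $\beta$-mixing source satisfying (A2).

## III. Theoretical Analysis

We first define the least possible time per hit under each hypothesis:
$$\tau_j=\lim_{n\to\infty}\frac1n\inf_f\mathbb E_j(T_n),\qquad j\in\{1,2\}.$$
Next, we define the best tradeoff between divergence and time under $P_1$:
$$V_n(\lambda)=\sup_f\big[D_n(f)-\lambda\mathbb E_1(T_n)\big],\qquad V(\lambda)=\lim_{n\to\infty}\frac{V_n(\lambda)}n.$$
Finally, put
$$a=\pi_0(1-\epsilon),\qquad b=\pi_0\epsilon\,\tau_1+(1-\pi_0)\tau_2.$$
Our main result, proved in Appendix A, is the following.

**Theorem 1.** *Suppose that $(P_1,P_2,m)$ satisfies (A1)–(A3). Then the limits above exist and are finite, and for every $\epsilon\in(0,1)$,*
$$e^*(\epsilon)=\lim_{n\to\infty}e_n,\qquad e_n=\sup_f\frac{D_n(f)}{a\,\mathbb E_1(T_n)+bn}.\tag{2}$$
*Equivalently, $e^*(\epsilon)$ is the unique solution $e$ of $V(ae)=be$. The value is unchanged if $e(\mathbf B)$ is defined with $\liminf$.*

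**Remark 1.** Bob pays for informative queries only when $\Omega=1$ and he is going to declare $1$, an event of probability $a$. Otherwise he pays the least possible time per hit. The main task in the converse is to exclude lucky runs. With hidden memory, a favorable history might let Bob keep choosing unusually good queries. Lemma 2 shows that any rate reached with nonvanishing probability can be approached almost surely.

Now consider Markov sources of order at most $m$. When $q'$ is queried after a hit of $q$, let $D_{q,q'}$ be the divergence between the two laws of the inter-arrival time, and let $t^{(j)}_{q,q'}$ be its mean under $P_j$. For a simple cycle $\mathcal C$ on $\mathcal Q$, loops included, let $D_{\mathcal C}$ and $t^{(j)}_{\mathcal C}$ be the averages over its edges. By [1, Theorem 1], the optimal static exponent is
$$\mu^*=\max_{\mathcal C}\frac{D_{\mathcal C}}{\pi_0t^{(1)}_{\mathcal C}+(1-\pi_0)t^{(2)}_{\mathcal C}}.\tag{3}$$

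**Corollary 1.** *In case 1 of Section II-C, $\tau_j=\min_{\mathcal C}t^{(j)}_{\mathcal C}$ and*
$$e^*(\epsilon)=\max_{\mathcal C}\frac{D_{\mathcal C}}{\pi_0(1-\epsilon)\,t^{(1)}_{\mathcal C}+\pi_0\epsilon\,\tau_1+(1-\pi_0)\tau_2}.\tag{4}$$
*In particular, if $\mu^*>0$, then $e^*(\epsilon)>\mu^*$ unless every maximizer in (3) attains both $\tau_1$ and $\tau_2$.*

For hidden Markov sources, the limit in (2) has an explicit rate.

**Corollary 2.** *If both sources are finite-state hidden Markov with positive transition and emission probabilities, then $|e_n-e^*(\epsilon)|=O(1/n)$.*

Both corollaries are proved in Appendix C.

## IV. A Q/H Hypothesis Testing Algorithm

In the terminology of [1], informative but slow queries are *sentinels*, and fast ones are *scouts*. Our test uses one sentinel strategy and two scout strategies.

Fix a slack $\rho>0$. The sentinel $f^0$ has rates $(d_0,t_0)$, in the sense that
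$$P_1(H_n)\to1,\qquad H_n=\{L_n\ge(d_0-\rho)n,\ T_n\le(t_0+\rho)n\}.\tag{5}$$
The scout $f^j$ satisfies $\limsup T_n/n\le\tau_j+\rho$ almost surely under $P_j$. The remaining parameters are integers $k,k'$, a pattern $q^\circ$, and a finite set $\mathcal G\subseteq H_k$ of pilot transcripts with $P_1(\mathcal G)\in[1-\epsilon,1-\epsilon+\rho]$.

**Algorithm 1: Pilot-and-Commit Q/H Test**

1. *Pilot.* Run $f^0$ for $k$ queries, then send $q^\circ$ a further $k'$ times.
2. If $H_k$ failed, start $f^2$ afresh and always declare $2$.
3. If $H_k$ held but the pilot transcript is not in $\mathcal G$, start $f^1$ afresh and always declare $2$.
4. Otherwise, start $f^0$ afresh. After $n$ queries of this new run, declare $1$ exactly when the run satisfies $H_n$.

Appendix A chooses the parameters so that the exponent is arbitrarily close to $e^*(\epsilon)$. In the setting of Corollary 1, $f^0$ can repeat a maximizing cycle of (4), and $f^j$ can repeat a cycle attaining $\tau_j$.

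## V. Analytical Evaluation

We use (4) to answer two questions.

**Research Question 1.** How much can static querying lose?

**Research Question 2.** Does greedy adaptation recover this loss?

Throughout this section $\epsilon\in(0,\frac12]$, and implied constants do not depend on $\epsilon$. The gaps therefore persist as $\epsilon\to0$.

### A. Q/H over Binary IID Sources

Symmetric Bernoulli pairs, such as $p=0.7$ below, are among the sources simulated in [1].

**Theorem 2.** *Fix $p\in(\frac12,1)$ and $\pi_0$. Let $P_1$ and $P_2$ be IID Bernoulli with parameters $p$ and $1-p$. As $m\to\infty$,*
$$\mu^*=\Theta(p^m),\qquad e^*(\epsilon)=\Theta(m\,p^m).$$

The proof, in Appendix D, covers all cycles, including those that exploit overlaps between successive patterns.

### B. The Greedy Query Rule

For IID sources and $m=1$, the edge quantities depend only on the new query, so we write $D_q$ and $t_q^{(j)}$. The DSSA rule [1] maximizes
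$$\nu(q,\pi)=\frac{D_q}{\pi t_q^{(1)}+(1-\pi)t_q^{(2)}}$$
at the current posterior $\pi$. To evaluate it under (1), we use exact divergences and posteriors and run it without stopping.

**Proposition 1.** *Fix $\pi_0$, let $m=1$, and let the sources be IID with*
$$P_1=(\tfrac12-\delta^3,\ \tfrac14,\ \tfrac14,\ \delta^3),\qquad P_2=(\tfrac12-\delta,\ \tfrac12-\delta,\ \delta,\ \delta).$$
*As $\delta\to0$, $e^*(\epsilon)=\Theta(\log\frac1\delta)$ and $\mu^*=\Theta(1)$. The greedy rule has exponent $O(\delta\log\frac1\delta)$ for all decisions satisfying the Type I constraint.*

The proof is in Appendix E.

## VI. Conclusion

We have determined the optimal adaptive Q/H exponent for a class of sources that may have infinite memory. One informative strategy and two fast strategies suffice to approach it, while static and greedy querying can each lose an unbounded factor. We do not know whether the absolute continuity condition in (A1) can be dropped.

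## Appendix A. Proof of Theorem 1

### 1) Uniform Bounds

Let $W_t$ be the least $s$ such that $X_{t+1},\dots,X_{t+s}$ includes every pattern. By (A2), $\mathbb E_j(W_0)<\infty$. For integers $r,s\ge1$, put
$$N_r(s)=|\{0\le t<s:W_t>r\}|.$$
If $T_{i-1}\le t<T_i$, then $W_t\ge T_i-t$. So each such interval contains at most $r$ times with $W_t\le r$. For every strategy and every $I\subseteq[n]$, this gives
$$\sum_{i\in I}\Delta T_i\le r|I|+N_r(T_n).\tag{6}$$

A *continuation* $y$ is a list of further queries and inter-arrival times. Let $h_q$ denote the one-step transcript $\{X_1=q\}$. Suppose that a transcript $h$ ends with a hit of $q$, that $P_2(h)>0$, and that $y$ has total duration $s$. Then $h$ is a union of words $uq$. Given any one of them, $y$ occurs exactly when the next $s$ symbols lie in a set that depends only on $(q,y)$. Hence (A3) gives
$$P_2(y|h)\ge\exp(-\psi(s))\,P_2(y|h_q).\tag{7}$$

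**Lemma 1.** *There are constants $r_0,\kappa$ such that the following hold for all query strategies.*

*(a) Under either source, $\limsup T_n/n\le2r_0$ almost surely, and $T_n/n$ is uniformly integrable over $n$ and $f$.*

*(b) Under $P_1$, almost surely $L_i-L_{i-1}\le\kappa\Delta T_i$ for all $i$, and $\liminf L_n/n\ge0$. Moreover, $L_n/n$ is uniformly integrable over $n$ and $f$.*

*Proof.* (a) If $T_n>2nr$, the count preceding (6) gives $N_r(2nr)\ge nr$. Markov's inequality and stationarity yield
$$P_j(T_n>2nr)\le2P_j(W_0>r),$$
which is summable in $r$. Now choose $r_0$ with $P_j(W_0>r_0)<\frac12$ for both $j$. By the ergodic theorem, $N_{r_0}(2nr_0)<nr_0$ eventually.

(b) Let $\delta$ be $\exp(-\psi(1))$ times the least positive $P_2$-probability of a word of length $m+1$. Every pattern has $P_2$-probability at least $\delta$. By (A3), every positive one-symbol conditional probability, given a word of length at least $m$, is also at least $\delta$.

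Thus a possible first response has $P_2$-probability at least $\delta^{T_1}$. By (7), a possible later response of duration $s$ has conditional $P_2$-probability at least $\exp(-\psi(s))\delta^s$. So we may take $\kappa=\log\frac1\delta+\sup_s\psi(s)/s$. The remaining claims follow from (a), the bound $P_1(L_n\le-x)\le\exp(-x)$, and the Borel–Cantelli lemma. ∎

### 2) Long-Run Values

We consider two kinds of *score*:

- $G_n=L_n-\lambda T_n$ under $P=P_1$, where $\lambda\in\mathbb R$;
- $G_n=-T_n$ under $P=P_1$ or $P=P_2$.

We write both as $G_n=\theta L_n-\lambda T_n$ with $\theta\in\{0,1\}$, omitting all likelihood terms when $\theta=0$. Define
$$\gamma=\sup\{v:\ P(\liminf G_n/n\ge v)>0\text{ for some }f\}.$$
By Lemma 1, $\gamma$ is finite.

**Lemma 2.** *For every $\eta>0$:*

*(i) $\sup_fP(G_n\ge(\gamma+\eta)n)\to0$.*

*(ii) Some strategy satisfies $\liminf G_n/n\ge\gamma-\eta$ almost surely.*

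*Consequently, $\frac1n\sup_f\mathbb E_P(G_n)\to\gamma$.*

*Proof of (i).* Suppose not. Then there are $\eta,p>0$ and, for infinitely many $n$, strategies $f_n$ with
$$P(G_n\ge(\gamma+2\eta)n)\ge3p.$$
Put $S_i=G_i-(\gamma+\eta)i$. By Lemma 1, $S_{i+1}-S_i\le B\Delta T_{i+1}$, where $B=\kappa+|\lambda|+|\gamma+\eta|$.

*Step 1: there are many good starting points.* Call $i\in\{0,\dots,n-1\}$ a *leader* if $S_k\ge S_i$ for all $i\le k\le n$. Let $M_i=\min_{i\le k\le n}S_k$. The difference $M_{i+1}-M_i$ is zero unless $i$ is a leader, and then it is at most $S_{i+1}-S_i$. Also $M_n-M_0\ge S_n$. If there are $J$ leaders, (6) therefore gives
$$S_n\le B\big(rJ+N_r(T_n)\big).$$

By Lemma 1, choose an integer $K$ with $P(T_n>Kn)\le p$ for all $n$ and $f$. By Markov's inequality, choose $r$ with $P(N_r(Kn)>\eta n/(2B))\le p$ for all $n$. With probability at least $p$, we then have both $T_n\le Kn$ and $J\ge\eta n/(2Br)$.

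Fix $N$ and take $n$ large. On this event, at least $\eta n/(4Br)$ leaders lie in $[n-N]$, and their hit times are distinct elements of $[Kn]$. So for some deterministic $t$, the event
$$E=\{\exists\, i\ge1:\ T_i=t\text{ and }S_{i+k}\ge S_i\text{ for all }k\in[N]\}$$
has probability at least $c_0=p\eta/(4BrK)$. We include in $E$ only streams whose transcript $Y^{i+N}$ exists and has positive $P$-probability. The constant $c_0$ does not depend on $N$.

*Step 2: the past can be frozen.* Split the stream into $Z_{<t}$ and $Z_{\ge t}$. By (A1) and stationarity, the product of the two marginals gives $E$ measure at least $c|\mathcal Q|$, where $c>0$ depends on $c_0$ but not on $t$ or $N$. By Fubini's theorem, there are a fixed past $z_{<t}$ and a pattern $q$ such that
$$P\big(X_t=q,\ (z_{<t},Z_{\ge t})\in E\big)\ge c.$$
The word $z_1^{t-1}q$ determines the transcript $h$ of $f_n$ up to its hit at time $t$, and $P(h)>0$.

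Let $g_N$ first query $q$ and then respond to inter-arrival times as $f_n$ does after $h$. Write $y_k$ for the first $k$ steps of this continuation. By stationarity, with probability at least $c$, the strategy $g_N$ has $T_1=1$ and
$$\theta\log\frac{P_1(y_k|h)}{P_2(y_k|h)}-\lambda(T_{k+1}-1)\ge(\gamma+\eta)k\qquad\text{for all }k\in[N].$$

If $\theta=1$, we must replace $h$ by the actual history $h_q$. For the denominator we use (7). For the numerator, $P_1(y_k|h)/P_1(y_k|h_q)$ is a nonnegative supermartingale under $P_1(\cdot|h_q)$ with initial value $1$. By Ville's inequality, it ever exceeds $2/c$ with probability at most $c/2$.

Hence, under $g_N$, the event
$$A_N=\{G_{k+1}\ge(\gamma+\eta)k-\psi(T_{k+1}-1)-C\ \text{ for all }k\in[N]\}$$
has probability at least $c/2$, where
$$C=\log(2/c)+|\lambda|+\max_q\big|\log\big(P_1(q)/P_2(q)\big)\big|.$$

*Step 3: passage to a limit.* A query strategy maps a countable set into the finite set $\mathcal Q$. So a subsequence of $(g_N)$ converges pointwise to a strategy $g$. For fixed $M$ and almost every stream, the first $M+1$ queries and responses along this subsequence eventually equal those of $g$. By dominated convergence, $P(A_M)\ge c/2$ under $g$.

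The events $A_M$ decrease, so their intersection has probability at least $c/2$. By Lemma 1(a), $\psi(T_{k+1}-1)=o(k)$ almost surely. Thus $g$ has $\liminf G_k/k\ge\gamma+\eta$ with positive probability, which contradicts the definition of $\gamma$.

*Proof of (ii).* By the definition of $\gamma$, there are a strategy $f$ and a constant $C$ such that
$$A=\{G_n\ge(\gamma-\eta)n-C\text{ for all }n\}$$
has probability $2c>0$.

A *trial launched at time $s$* runs $f$ on $(X_{s+t})_{t\ge1}$ and computes its score as if this were the whole stream. Let $A^{(s)}$ be the event $A$ for this shifted stream. Bob can launch a trial at any time $s$ that is not earlier than his last hit. He repeats the first query of $f$ until he gets a hit after time $s$, and treats this as the first hit of the trial.

Launch a trial at time $0$, and abort any trial as soon as it violates the inequality defining $A$. Suppose that an abort occurs with full transcript $h$. By ergodicity, the Cesàro averages in $s$ of $P(A^{(s)}|h)$ tend to $2c$. So Bob can launch the next trial at a time $s$ with $P(A^{(s)}|h)\ge c$. The first $k$ trials all fail with probability at most $(1-c)^k$, so almost surely some trial runs forever. This proves (ii) when $\theta=0$.

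For $\theta=1$, let $s$ be the launch time of the final trial. Let $H$ record the hits up to time $s$, together with the absence of a further hit by time $s$. There are countably many pairs $(s,H)$, so we may fix one.

Let $\widetilde Y^k$ and $\widetilde L_k$ be the transcript and log-likelihood ratio of $f$ on the stream shifted by $s$. After $k$ hits of the trial, the full transcript is the event $H\cap\widetilde Y^k$. Since $P_2(H\cap\widetilde Y^k)\le P_2(\widetilde Y^k)$, its log-likelihood ratio is at least
$$\widetilde L_k+\log P_1(H|\widetilde Y^k).$$
By martingale convergence, $P_1(H|\widetilde Y^k)$ has a limit that is almost surely positive on $H$. So the true score is at least the score of the trial minus a finite random constant. This proves (ii).

The last assertion follows from (i), (ii) and uniform integrability. ∎

### 3) Existence of the Limits

Lemma 2 shows that $\tau_1,\tau_2$ and $V(\lambda)$ exist and are finite for all real $\lambda$. The function $V$ is convex and nonincreasing, with $V(0)\ge0$. Since $\tau_j\ge1$, we have $b>0$. So $V(ae)-be$ is continuous and strictly decreasing in $e$, with a unique zero $\bar e\ge0$.

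We have $e_n>e$ exactly when $V_n(ae)>ben$. Hence $e_n\to\bar e$. It remains to prove that $e^*(\epsilon)=\bar e$.

### 4) Converse

Take any strategy with $\limsup\alpha_n\le\epsilon$, and fix $\eta\in(0,1)$. Put $R_n=-\frac1n\log\beta_n$, which is finite for large $n$ by (A3). A change of measure gives
$$P_1\big(\widehat\Omega_n=1,\ L_n<(R_n-\eta)n\big)\le\exp(-\eta n).$$
By Lemma 2(i), applied to both kinds of score, the event
$$F_n=\{T_n\ge(\tau_1-\eta)n,\ \ L_n\le a\bar e\,T_n+(b\bar e+\eta)n\}$$
has $P_1$-probability tending to $1$. So $F_n'=F_n\cap\{L_n\ge(R_n-\eta)n\}$ has $P_1$-probability at least $1-\epsilon-o(1)$.

Let $u_n$ be the least value of $T_n/n$ on $F_n'$. It is at least $\tau_1-\eta$, and it is bounded by Lemma 1. The definition of $F_n'$ gives
$$R_n\le\bar e\,(au_n+b)+2\eta.$$
On the other hand,
$$T_n/n\ge(\tau_1-\eta)\mathbb 1_{F_n}+(u_n-\tau_1+\eta)\mathbb 1_{F_n'}.$$
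So $\mathbb E_1(T_n)/n\ge(1-\epsilon)u_n+\epsilon(\tau_1-\eta)-o(1)$. Also $\mathbb E_2(T_n)/n\ge\tau_2-o(1)$. Together these give $\mathbb E(T_n)/n\ge au_n+b-\eta-o(1)$.

Since $\mathbb E(T_n)\ge n$, we conclude that $e(\mathbf B)\le\bar e+(\bar e+2)\eta$. Now let $\eta\to0$.

### 5) Achievability

We may assume $\bar e>0$. A convex function is differentiable outside a countable set. So we can choose $e\in(0,\bar e)$, arbitrarily close to $\bar e$, such that $V$ is differentiable at $\lambda=ae$. Put $t_0=-V'(\lambda)\ge0$ and $d_0=V(\lambda)+\lambda t_0$. Since $V(\lambda)>be$,
$$d_0>e\,(at_0+b).\tag{8}$$
Fix $0<\rho<\min(\epsilon,d_0)$.

*The sentinel and scouts.* Given $\zeta>0$, choose $\xi\in(0,1)$ such that $V(\lambda\pm\xi)\le V(\lambda)\mp\xi t_0+\xi\zeta$. Apply Lemma 2(ii) at $\lambda$ and Lemma 2(i) at $\lambda\pm\xi$. We obtain a strategy $f^0$ for which, with $P_1$-probability tending to $1$,
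$$L_n-\lambda T_n\ge(V(\lambda)-\xi\zeta)n,\qquad L_n-(\lambda\pm\xi)T_n\le(V(\lambda\pm\xi)+\xi\zeta)n.$$
Subtracting gives $|T_n/n-t_0|\le3\zeta$, and then $L_n/n\ge d_0-(1+3\lambda)\zeta$. For small $\zeta$ this proves (5). A change of measure gives
$$P_2(H_n)\le\exp(-(d_0-\rho)n).\tag{9}$$
The scouts exist by Lemma 2(ii) for the score $-T_n$.

*The pilot.* Choose $k$ with $P_1(H_k)\ge1-\rho$ and $P_2(H_k)\le\rho$.

An ergodic stationary process whose law has an atom is periodic. If all the indicator processes $(\mathbb 1\{X_t=q\})_{t\ge1}$ were periodic under $P_1$, the source would be periodic too. So for some $q^\circ$, the law of this process has no atoms.

Repeating $q^\circ$ forever reveals the process from time $T_k$ onward, so every infinite transcript has $P_1$-probability zero. At each length, only finitely many transcripts have probability above $\rho$. By König's lemma, none does once $k'$ is large. We now add pilot transcripts contained in $H_k$ one at a time, until their total probability reaches $1-\epsilon$. This produces the set $\mathcal G$.

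*Performance.* Put $k_0=k+k'$, and fix a pilot transcript $h$ ending at time $s$. For any event $A$ of the stream shifted by $s$, we have $P_j(h\cap A)\le P_j(A)$. By stationarity, (5) and (9), Algorithm 1 satisfies
$$\alpha_n\to1-P_1(\mathcal G)\le\epsilon,\qquad\beta_n\le|\mathcal G|\exp\big(-(d_0-\rho)(n-k_0)\big).$$

The same inequality, with dominated convergence over $h$, carries the time guarantees of $f^0,f^1,f^2$ over to their branches. By Lemma 1(a), an event of probability at most $\rho$ contributes at most $\omega(\rho)$ to $\mathbb E_j(T_n)/n$, where $\omega(\rho)\to0$ as $\rho\to0$, uniformly over strategies. Uniform integrability then gives
$$\limsup\mathbb E_1(T_n)/n\le(1-\epsilon+\rho)(t_0+\rho)+\epsilon(\tau_1+\rho)+\omega(\rho),$$
$$\limsup\mathbb E_2(T_n)/n\le\tau_2+\rho+\omega(\rho).$$
As $\rho\to0$, the resulting lower bound on $\liminf(-\log\beta_n)/\mathbb E(T_n)$ tends to $d_0/(at_0+b)$. By (8), this exceeds $e$. Letting $e\uparrow\bar e$ completes the proof. ∎

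## Appendix B. Verifying the Source Assumptions

*Assumption (A1) in cases 1 and 2.* The past and future are conditionally independent given a finite state $S$. The law of the future given $S=s$ is at most $1/P(S=s)$ times its marginal law. So the density in (A1) is bounded.

*Case 1.* Assumption (A2) holds by hypothesis, and we may take $\psi=0$. Finiteness of all $D_{q,q'}$ gives the support condition in (A3). For the first response, condition on $X_0$.

*Case 2.* Every symbol has conditional probability at least some $\delta>0$. For a Markov source of order $\ell$, bounding the first $\ell$ factors gives $P(v|u)\ge\delta^\ell P(v)$.

For a hidden Markov source, choose $g$ and $c'>0$ such that, from any state, the hidden law after $g$ or more steps is at least $c'$ times the stationary law. Bounding the first $g$ emissions from below gives $P(v|u)\ge c'\delta^gP(v)$.

In both situations, hit times have geometric tails, which proves (A2). Since $P(v|q)\le P(v)/P(q)$, (A3) holds with constant $\psi$.

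*Case 3.* By the definition of $\beta$-mixing, the law of $(Z_{\le-g},Z_{\ge1})$ is within total variation distance $\beta(g)\to0$ of the product of its marginals. Such a source is ergodic, and by (A2) it is not periodic.

Let $E$ be a null set for the product of the laws of $Z_{\le0}$ and $Z_{\ge1}$. Let $E_g$ consist of the pairs $(z_{\le-g},z_{\ge1})$ such that $(z_{\le-g},w,z_{\ge1})\in E$ for some $w\in\mathcal Z^g$ with $P_1(w|z_{\le-g})>0$. Then $E_g$ also has product measure zero. Hence $P_1(E)\le P_1(E_g)\le\beta(g)\to0$. ∎

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* Let $f$ be any adaptive strategy. The strong Markov property and the chain rule give
$$D_n(f)-\lambda\mathbb E_1(T_n)=\mathbb E_1\sum_{i=2}^n\Big(D_{Q_{i-1},Q_i}-\lambda t^{(1)}_{Q_{i-1},Q_i}\Big)+O(1).$$
Every walk on $\mathcal Q$ decomposes into simple cycles and a path with fewer than $|\mathcal Q|$ edges. Thus $V(\lambda)\le\max_{\mathcal C}(D_{\mathcal C}-\lambda t^{(1)}_{\mathcal C})$, and repeating a maximizing cycle gives equality. The same argument gives $\tau_j$. Solving $V(ae)=be$ yields (4). The last claim follows by comparing the denominators in (3) and (4). ∎

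*Proof of Corollary 2.* We use the standard span contraction of average-reward dynamic programming. Fix $\lambda=a\bar e$.

Suppose that the stream currently ends with $q$. Let the next hidden state have law $x$ under source 1 and the stationary law under source 2. Let $\Phi_n(q,x)$ be the supremum, over the next $n$ queries, of the divergence minus $\lambda$ times the expected time under source 1. This function is convex in $x$.

After any history, and under either source, every value of the next hidden state has probability at least some $\delta>0$. So replacing its law under source 2 by the stationary law changes log-probabilities by at most $\log\frac1\delta$. Also, one query has uniformly bounded expected time and divergence. The chain rule gives
$$\Phi_{n+1}(q,x)=\max_{q'}\mathbb E_1\Phi_n(q',x')+O(1),$$
where $x'$ is the updated law and the error is uniform in $n,q,x$.

Put $U_n=\sup\Phi_n$ and $u_n=\max_q\inf_x\Phi_n(q,x)$. The law $x'$ dominates $\delta$ times every probability vector. Convexity therefore gives
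$$u_n-O(1)\le\Phi_{n+1}(q,x)\le\delta u_n+(1-\delta)U_n+O(1).$$
So the oscillation of $\Phi_{n+1}$ is at most $1-\delta$ times that of $\Phi_n$, plus a constant. It is therefore bounded, and $U_{n+1}=U_n+O(1)$.

The chain rule now gives $V_{k+n}(\lambda)=V_k(\lambda)+U_n+O(1)$. Taking $k=1$ shows that $U_n=V_n(\lambda)+O(1)$. So $V_n(\lambda)$ is additive up to a constant, and
$$V_n(\lambda)=nV(\lambda)+O(1)=nb\bar e+O(1).$$
That is, $\sup_f[D_n(f)-\bar e(a\mathbb E_1(T_n)+bn)]=O(1)$. Since $a\mathbb E_1(T_n)+bn\ge n$, the claim follows. ∎

## Appendix D. Proof of Theorem 2

Write $\bar p=1-p$. The positive constants $c,C$ depend only on $p$ and $\pi_0$. Fix $K$ with $\sum_{s\ge K}p^s\le\frac18$, and let $m\ge2K$ be large.

For a pending query $q$, the *deficit* is the least $s\in[m]$ such that the last $m-s$ stream symbols equal the first $m-s$ symbols of $q$. We say that Bob is *far* if the deficit is at least $K$. From a far position, the remaining wait $R$ satisfies $P_j(R\le s)\le\frac18+sP_j(q)$. Taking $s=\lfloor1/(4P_j(q))\rfloor$ gives
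$$\mathbb E_j(R)\ge\frac1{8P_j(q)}.\tag{10}$$

**Lemma 3.** *Let $x$ be the symbol different from the last symbol of $q$. Suppose that one of the last two stream symbols differs from $x$. Then, for some $0\le k<K$, appending $x^k$ causes no hit and leaves Bob far.*

*Proof.* Appending $x$ never causes a hit. If none of the $K$ positions is far, two of them have the same deficit $s<K$. The two streams then agree in their last $m-s>K$ symbols. But their terminal runs of $x$ have different lengths, both at most $K$. This is a contradiction. ∎

*Step 1: no strategy is fast.* After any hit, with probability at least $\bar p^{K+1}$, the next symbols are $01$ followed by the word that Lemma 3 supplies for the query then pending. These symbols cause at most two hits and leave Bob far. By (10), any three consecutive queries after a hit take expected time at least $cp^{-m}$.

By Kac's formula, the loop at $1^m$ has mean $p^{-m}$ under $P_1$, and so does the loop at $0^m$ under $P_2$. Hence
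$$cp^{-m}\le\tau_j\le p^{-m}.\tag{11}$$

*Step 2: the divergence from a far position.* We claim that, for $s>3m$,
$$P_2(R=s)\ge\tfrac14\,\bar p^KP_2(q)(1-8p^m)^s.\tag{12}$$
Apply Lemma 3 in reversed time, with the reversal of $q$ as both stream and query. We obtain a block $x^kq$, with $k<K$, that contains $q$ only at its end. Moreover, any occurrence of $q$ that starts before the block and ends inside it uses at least $K$ preceding symbols.

Require the next $s$ symbols to be $wx^kq$, where $w$ is a free word of length $s-m-k\ge m$. An earlier hit is of one of three types:

- It crosses the left end of $w$. Since Bob is far, the union of these events has probability at most $\frac18$.
- It crosses the right end of $w$. This union also has probability at most $\frac18$.
- It lies inside $w$. There are at most $s$ such events, each of probability at most $p^m$.

We use the Lovász local lemma [12, Lemma 5.1.1], which states the following. Suppose that each event $A_i$ is mutually independent of the other events outside a set $\Gamma(i)$, and that $P(A_i)\le y_i\prod_{l\in\Gamma(i)}(1-y_l)$ for weights $y_i\in[0,1)$. Then none of the events occurs with probability at least $\prod_i(1-y_i)$.

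Give weight $\frac12$ to each boundary union and weight $8p^m$ to each interior event. Every event shares symbols with at most $2m$ interior events. So the conditions hold once $(1-8p^m)^{2m}\ge\frac12$. This proves (12).

We also have $P_1(R=s)\le p^{\min(s,m)}$, and $P_2(R=s)\ge\bar p^s$ whenever $R=s$ is possible. Thus the terms with $s\le3m$ contribute at most $C$ to the divergence between the two laws of $R$. By (12), the whole divergence is at most
$$C+16p^m\mathbb E_1(R)+\log\frac{p^m}{P_2(q)}.\tag{13}$$

*Step 3: upper bounds.* Suppose that $q$ is queried after a hit of $q'$. Reveal stream symbols until either a hit occurs or Bob is far. From any position that is not far, a hit occurs within $K$ symbols with probability at least $\bar p^K$. So the revealed word has expected length at most $C$, and by Wald's identity its divergence is at most $C$.

Let $\chi=1$ if a far position can be reached before the hit, and $\chi=0$ otherwise. Data processing, the chain rule and (13) give
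$$D_{q',q}\le C+16p^mt^{(1)}_{q',q}+\chi\log\frac{p^m}{P_2(q)}.\tag{14}$$
The last term is at most $Cm$. Averaging over a cycle and using (4) and (11), we get $e^*(\epsilon)\le Cmp^m$.

The next deficit, and whether a hit occurs, depend only on the current deficit and the next symbol. So if $\chi=1$, a shortest route to a far position has fewer than $K$ symbols. Then (10) gives $t^{(2)}_{q',q}\ge\bar p^K/(8P_2(q))$.

Since $\log y\le y$, the last term of (14) is also at most $Cp^mt^{(2)}_{q',q}$. Every cycle therefore satisfies
$$D_{\mathcal C}\le C+Cp^m\big(t^{(1)}_{\mathcal C}+t^{(2)}_{\mathcal C}\big).$$
By (3) and (11), $\mu^*\le Cp^m$.

*Step 4: lower bounds.* For the loop at $1^m$, let $A=\{m<\Delta T\le2p^{-m}/\bar p\}$. If the next symbol is $0$, then $\Delta T>m$. So Markov's inequality gives $P_1(A)\ge\bar p/2$. A union bound gives $P_2(A)\le(2/\bar p)(\bar p/p)^m$. By data processing,
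$$D_{1^m,1^m}\ge P_1(A)\log\frac1{P_2(A)}-\log2\ge cm.$$
The denominator of (4) for this loop is at most $p^{-m}$. Hence $e^*(\epsilon)\ge cmp^m$.

For the loop at $0^m$, the means under $P_1$ and $P_2$ are $\bar p^{-m}$ and $p^{-m}$. Under $P_2$, the expected wait for $0^m$ from any position is at most $\sum_{k=1}^mp^{-k}\le p^{-m}/\bar p$. Applying Markov's inequality over successive blocks gives $\mathbb E_2\exp(cp^m\Delta T)\le C$. The Donsker–Varadhan inequality then yields
$$D_{0^m,0^m}\ge cp^m\bar p^{-m}-C.$$
The denominator of (3) for this loop is at most $\bar p^{-m}$. Hence $\mu^*\ge cp^m$ for large $m$. ∎

## Appendix E. Proof of Proposition 1

The inter-arrival times are geometric. So $t_q^{(j)}=1/P_j(q)$ and $D_q=d_b(P_1(q)\|P_2(q))/P_1(q)$, where $d_b$ is the binary divergence. As $\delta\to0$, we obtain the following values.

| $q$ | $D_q$ | $t_q^{(1)}$ | $t_q^{(2)}$ |
|---|---|---|---|
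| 1 | $o(1)$ | $2+o(1)$ | $2+o(1)$ |
| 2 | $\Theta(1)$ | $4$ | $2+o(1)$ |
| 3 | $(1+o(1))\log\frac1\delta$ | $4$ | $\delta^{-1}$ |
| 4 | $(1+o(1))\delta^{-2}$ | $\delta^{-3}$ | $\delta^{-1}$ |

Edge weights depend only on the new query, so loops maximize both (3) and (4). The table gives $\mu^*=\Theta(1)$, attained at $q=2$. Since $\tau_j\to2$, it also gives $e^*(\epsilon)=\Theta(\log\frac1\delta)$, attained at $q=3$.

Now fix a small $\delta$. Every query has different response laws under the two hypotheses. So $\mathbb E_1\exp(-L_n/2)=\mathbb E_2\exp(L_n/2)\le\varrho^n$ for some $\varrho<1$. By the Borel–Cantelli lemma, the posterior tends almost surely to $1$ under $P_1$ and to $0$ under $P_2$.

The unique maximizer of $\nu(\cdot,1)$ is $q=3$, and that of $\nu(\cdot,0)$ is $q=4$. The greedy rule therefore eventually repeats query $3$ under $P_1$ and query $4$ under $P_2$. Consequently, $L_n/n\to D_3$ almost surely under $P_1$, and $\mathbb E_2(T_n)/n\to1/\delta$.

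For any decisions and any $\eta>0$,
$$1-\alpha_n\le P_1\big(L_n>(D_3+\eta)n\big)+\beta_n\exp\big((D_3+\eta)n\big).$$
So $-\log\beta_n\le(D_3+o(1))n$, and the exponent is at most $\delta D_3/(1-\pi_0)=O(\delta\log\frac1\delta)$. ∎
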